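\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\law}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal transport with prior as the zero noise limit of Schr\"odinger bridges: Nonlinear and degenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero noise limit of Schr\"odinger bridges between two fixed densities when the prior is a nonlinear diffusion with drift and possibly degenerate noise. The limiting transport cost may then be discontinuous on the whole support of the optimal plan. Our results are the following: a) Without any controllability assumption, the optimal transport energy suffices to reach the target up to a vanishing error in total variation; b) If the marginals can be coupled along trajectories with controllable linearization, the bridge cost tends to a finite optimal transport cost if and only if the noisy system can be steered with uniformly integrable energy; c) In particular, the limit is optimal transport with prior for hypoelliptic, approximately controllable priors and compactly supported marginals of finite entropy; d) A logarithmic rate holds with no regularity of the cost or of the optimal plan. This extends the known results for linear priors and for driftless sub-Riemannian priors. An example shows that, without the coupling hypothesis, the bridges may have bounded cost and no optimal limit point.
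\end{abstract}

\section{Introduction}

We compare two ways of steering a probability distribution $\mu$ to a distribution $\nu$. In the first, particles follow a known velocity field, the prior, and a control of least mean energy $J_0$ corrects their course. This is optimal mass transport (OMT) with prior. In the second, the particles are also subject to noise of intensity $\epsilon$, and the evolution of least mean energy $J_\epsilon$ is the Schr\"odinger bridge. Chen, Georgiou and Pavon \cite{CGP} proposed the first problem as the zero noise limit of the second for a general Markovian prior. Their theorem establishes this when the prior is linear, the noise acts in all directions and the marginals are Gaussian.

For Brownian priors, the study of this limit goes back to Mikami \cite{Mik}. L\'eonard \cite{Leo} treated general priors obeying a large deviation principle, but his theorem replaces $\nu$ by suitable measures $\nu_\epsilon$ that converge to it weakly. With both marginals fixed, convergence is known for Brownian priors \cite{CDPS,BM} and for controllable linear systems \cite{CGP2}. The closest work is that of Adu, Elamvazhuthi and Gharesifard \cite{AEG}. They prove it for bracket-generating systems {\em without drift}, for continuous densities with compact support or, under heat kernel bounds, with Gaussian-type tails. For regular costs, there are also rates and expansions for the static entropic problem \cite{CPT,NPPT}.

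In all these results with fixed marginals, the least energy $c(x,y)$ needed to go from $x$ to $y$ is continuous. When a nonlinear drift is combined with degenerate noise, $c$ is in general only lower semicontinuous \cite{AL2}. Moreover, the classical lower bounds on the transition density \cite{BL} involve only {\em regular} controls, those along which the linearized system is controllable, and these can be much more expensive than the optimal ones. Lower semicontinuity alone does not suffice: for $c(x,y)=\one_{x\ne y}$ and uniform marginals on $[0,1]$, the entropic transport cost equals $1$ for every $\epsilon$ while the optimal cost is $0$, see \cite{Nutz}.

Our purpose is to identify the limit for nonlinear degenerate priors with drift, assuming nothing about the continuity of $c$ or the regularity of the optimal controls. We require only that {\em some} coupling of $\mu$ and $\nu$, however expensive, can be realized by regular controls. Theorem \ref{main} then says that $J_\epsilon\to J_0<\infty$ exactly when the noisy system can be steered from $\mu$ to $\nu$ with uniformly integrable energy, and that in this case every limit of the bridges solves OMT with prior. Corollary \ref{cases} verifies the conditions in settings which include those of \cite{CGP} and \cite{AEG}, and Theorem \ref{rate} gives a rate. The proof has two steps. First, a fixed open loop control moves the state space by a diffeomorphism, so a slight randomization of the initial state makes the final law stable in total variation. Second, regular controls force the dual potentials to concentrate near finitely many values, and this makes a small error in total variation harmless.

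The paper is organized as follows. In Section \ref{omt}, we formulate OMT with a nonlinear prior. Section \ref{background} recalls the facts on Schr\"odinger bridges that we need. Section \ref{tv} deals with steering in total variation and Section \ref{regular} with regular controls. The main theorem is proved in Section \ref{limit} and the rate in Section \ref{ratesec}. We end with two examples, in Sections \ref{ex1} and \ref{ex2}.

\section{Optimal transport with a nonlinear prior}\label{omt}

\subsection{The fluid dynamic problem}

The prior is the It\^o diffusion in $\R^n$
\begin{equation}\label{prior}
dx(t)=[v(x(t),t)+\epsilon v_1(x(t),t)]dt+\sqrt\epsilon\,\sigma(x(t),t)dw(t),\qquad t\in[0,1],
\end{equation}
where $0<\epsilon\le1$ and $w$ is an $m$-dimensional Wiener process. The term $v_1$ is there to include Stratonovich equations. The associated control system is
\begin{equation}\label{ode}
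\dot x(t)=v(x(t),t)+\sigma(x(t),t)u(t),\qquad u\in L^2:=L^2([0,1];\R^m).
\end{equation}
Throughout, $v,v_1,\sigma$ are Borel, of class $C^3$ in $x$, and bounded on bounded sets together with their $x$-derivatives up to order three. We assume that no solution of \eqref{prior} or \eqref{ode} explodes in $[0,1]$. The rank of $\sigma$ is arbitrary. The marginals $\mu=\rho_0dx$ and $\nu=\rho_1dx$ are absolutely continuous probability measures. We write $|\cdot|$ for the Euclidean norm, $\|u\|$ for the norm in $L^2$, $\law(X)$ for the law of $X$, and $\|\lambda\|_\TV$ for the total mass of $|\lambda|$.

The OMT problem with prior is
\begin{subequations}\label{fluid}
\begin{align}
&J_0=\inf_{(\tilde\rho,\tilde u)}\int_0^1\int_{\R^n}\frac12|\tilde u(x,t)|^2\,\tilde\rho_t(dx)\,dt,\\
&\frac{\partial\tilde\rho}{\partial t}+\nabla\cdot\big((v+\sigma\tilde u)\tilde\rho\big)=0,\qquad \tilde\rho_0=\mu,\quad\tilde\rho_1=\nu,
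\end{align}
\end{subequations}
where $\tilde\rho$ is a weakly continuous flow of probability measures and the equation holds in the sense of distributions. For $\sigma=I$ this is the problem of \cite{CGP}, with the intermediate distributions allowed to be singular.

\subsection{A formulation on path space}

Let $\Omega=C([0,1];\R^n)$. Let $\Gamma(x,u)\in\Omega$ be the solution of \eqref{ode} starting at $x$, and $\Phi(x,u)$ its value at time $1$. If $x_j\to x$ and $u_j\to u$ weakly, then $\Gamma(x_j,u_j)\to\Gamma(x,u)$ uniformly. For coefficients with compact support this follows from the Arzel\`a--Ascoli theorem and uniqueness. In general one cuts off the coefficients outside a neighborhood of the limiting trajectory. Define
\[
\cA(\gamma)=\inf\{\tfrac12\|u\|^2:\gamma=\Gamma(\gamma(0),u)\},\qquad c(x,y)=\inf\{\tfrac12\|u\|^2:\Phi(x,u)=y\}.
\]
It follows that the sets $\{|\gamma(0)|\le R,\ \cA(\gamma)\le R\}$ are compact and that $\cA$ is lower semicontinuous. A finite $\cA(\gamma)$ is attained by $u_\gamma=\sigma^\dagger(\dot\gamma-v)$, where $\dagger$ denotes the pseudoinverse, and $u_\gamma$ is measurable in $\gamma$. Consider
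\begin{equation}\label{particle}
\inf\{\E_Q\cA:\ Q_0=\mu,\ Q_1=\nu\},
\end{equation}
where $Q$ is a law on $\Omega$ with one-time marginals $Q_t$. By the compactness just noted, this infimum is attained when it is finite.

Problems \eqref{fluid} and \eqref{particle} are equivalent; see \cite{AL1,ELLO} for transport with such costs. We give the argument because we impose no growth conditions. If $\E_Q\cA<\infty$, put $u^Q(x,t)=\E_Q[u_\gamma(t)\mid\gamma(t)=x]$. Then $(Q_t,u^Q)$ is admissible in \eqref{fluid}. By Jensen's inequality its cost is at most $\E_Q\cA$, with equality only if $u_\gamma(t)=u^Q(\gamma(t),t)$ almost everywhere.

For the converse we use the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous probability solution of a continuity equation with square integrable velocity is the flow of marginals of a law on integral curves. We first compactify, as in \cite{ACF}. Let $(\tilde\rho,\tilde u)$ have finite cost. Choose a smooth $\theta>0$ decaying so fast that the embedding $\Psi(x)=\theta(x)(1,x)\in\R^{n+1}$ tends to $0$ at infinity and $|D\Psi|(|v|+|\sigma|)\le1$. The image of $\tilde\rho$ under $\Psi$ solves a continuity equation away from $0$, with velocity bounded by $1+|\tilde u|$. It solves it on all of $\R^{n+1}$, because it does not charge $0$ and a test function minus its value at $0$ can be cut off near $0$ with uniformly bounded gradient. The superposition principle now gives a law on curves in $\Psi(\R^n)\cup\{0\}$. Until it reaches $0$, almost every curve is the image of a solution of \eqref{ode} with square integrable control $\tilde u(x(t),t)$. Since there is no explosion, it never reaches $0$. Pulling back, we obtain a law $Q$ with $\E_Q\cA$ at most the cost of $(\tilde\rho,\tilde u)$. This proves the following.

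\begin{proposition}\label{equiv}
The value of \eqref{particle} is $J_0$. If $J_0<\infty$ and $Q$ is a minimizer, then $(Q_t,u^Q)$ solves \eqref{fluid}, and $Q$-almost every path satisfies $\dot x=v(x,t)+\sigma(x,t)u^Q(x,t)$.
\end{proposition}

\section{Background on Schr\"odinger bridges}\label{background}

\subsection{Finite energy controls}

Let $P^\epsilon$ be the law of \eqref{prior} with $x(0)\sim\mu$. Let $p_\epsilon(x,dy)$ be its transition kernel from time $0$ to time $1$, and $P^\epsilon_{01}=\mu(dx)p_\epsilon(x,dy)$. A {\em controlled solution} $(x,u)$ is a solution, on some filtered probability space, of
\begin{equation}\label{sde}
dx=(v+\epsilon v_1+\sigma u)\,dt+\sqrt\epsilon\,\sigma\,dw,
\end{equation}
with $x(0)\sim\mu$, $u$ progressively measurable and $\E\|u\|^2<\infty$. It {\em steers $\mu$ to $\nu$} if $x(1)\sim\nu$. Set
\begin{equation}\label{ell}
\ell=\tfrac12\|u\|^2+\sqrt\epsilon\int_0^1u\cdot dw,\qquad\text{so that}\qquad \E\big|\ell-\tfrac12\|u\|^2\big|\le\sqrt{\epsilon\,\E\|u\|^2}.
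\end{equation}
We use two standard forms of Girsanov's theorem \cite{Foe,LeoG}. First, for every Borel $F\ge0$ on $\Omega$,
\begin{equation}\label{girsanov}
\E\big[F(x)e^{-\ell/\epsilon}\big]\le\E_{P^\epsilon}F.
\end{equation}
This follows by stopping $u$ when its energy reaches a given level and letting the level grow. It holds for any initial law, including a point mass. By Jensen's inequality and the variational formula for the relative entropy $H$, it implies $\epsilon H(\law(x),P^\epsilon)\le\frac12\E\|u\|^2$. Second, every $Q$ with $Q_0=\mu$ and $H(Q,P^\epsilon)<\infty$ is the law of a controlled solution with
\begin{equation}\label{follmer}
\ell=\epsilon\ln\frac{dQ}{dP^\epsilon}(x)\quad\text{a.s.},\qquad \tfrac12\E\|u\|^2=\epsilon H(Q,P^\epsilon).
\end{equation}
Indeed, $dQ/dP^\epsilon$ is a function of the initial point and the driving Wiener process, and F\"ollmer's representation on Wiener space applies to it whatever the rank of $\sigma$.

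\subsection{The bridge problem and its dual}

The Schr\"odinger bridge problem is
\[
J_\epsilon=\inf\{\epsilon H(Q,P^\epsilon):\ Q_0=\mu,\ Q_1=\nu\}.
\]
The entropy is strictly convex and has weakly compact sublevel sets. Hence, if $J_\epsilon<\infty$, there is a unique minimizer $Q^\epsilon$, the {\em Schr\"odinger bridge}. By the above, $J_\epsilon$ is also the least value of $\frac12\E\|u\|^2$ over controlled solutions steering $\mu$ to $\nu$.

With $P^\epsilon$ held fixed, the value is a convex, weakly lower semicontinuous function of the pair of prescribed marginals. The Fenchel--Moreau theorem and the Gibbs variational formula give the usual duality
\begin{equation}\label{dual}
J_\epsilon=\sup\left\{\int\psi\,d\nu-\int\varphi\,d\mu:\ \varphi,\psi\in C_b(\R^n),\ \int e^{(\psi(y)-\varphi(x))/\epsilon}dP^\epsilon_{01}\le1\right\}.
\end{equation}
Let $(\varphi,\psi)$ be admissible in \eqref{dual}, let $(x,u)$ be any controlled solution, and put $h=\psi(x(1))-\varphi(x(0))$. By \eqref{girsanov}, $\E e^{(h-\ell)/\epsilon}\le1$. Since $s^+\le e^s$, \eqref{ell} yields
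\begin{equation}\label{key}
\E\big(h-\tfrac12\|u\|^2\big)^+\le\epsilon+\sqrt{\epsilon\,\E\|u\|^2}.
\end{equation}

\subsection{The lower bound}

The inequality $\liminf J_\epsilon\ge J_0$ is the known half of the problem \cite{Leo}. We need a truncated version, which we obtain by the weak convergence method \cite{BD}. For a controlled solution put $\bar x=\Gamma(x(0),u)$. Then
\begin{equation}\label{compare}
\E\big[1\wedge\|x-\bar x\|_\infty;\ |x(0)|\le R,\ \|u\|\le R\big]\le C_R\sqrt\epsilon.
\end{equation}
To see this, stop when $\int_0^t|u|^2ds$ exceeds $R^2$ or $|x-\bar x|$ reaches $1$. On $\{|x(0)|\le R\}$ both paths stay in a fixed ball until then. Gronwall's lemma bounds their distance by $C_R(\epsilon+\sqrt\epsilon\sup|\int\sigma\,dw|)$, and Doob's inequality for the stopped integral gives \eqref{compare}.

If $\E\|u\|^2$ stays bounded as $\epsilon\to0$, then $\|x-\bar x\|_\infty\to0$ in probability by \eqref{compare}. Also, $\cA(\bar x)\le\frac12\|u\|^2$, so the laws of $\bar x$ are tight. Lower semicontinuity of $\cA$ now gives the next statement.

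\begin{proposition}\label{lower}
Let $(x_j,u_j)$ be controlled solutions with noise $\epsilon_j\to0$ and $\sup_j\E\|u_j\|^2<\infty$. Along a subsequence, $\law(x_j)$ converges weakly to a law $Q$, and along any such subsequence
\[
\E_Q[\cA\wedge L]\le\liminf_j\E\big[\tfrac12\|u_j\|^2\wedge L\big]\qquad\text{for all }L\in(0,\infty].
\]
In particular, $\liminf_{\epsilon\to0}J_\epsilon\ge J_0$.
\end{proposition}

\section{Steering in total variation}\label{tv}

\subsection{Flows with small noise}

For deterministic $x$ and $u$, let $\Phi_\epsilon(x,u)$ be the value at time $1$ of the solution of \eqref{sde} starting at $x$, and set $\Phi_0=\Phi$. This solution does not explode, by the Cameron--Martin theorem.

\begin{lemma}\label{flow}
Let $u,\zeta_1,\dots,\zeta_n\in L^2$ have norm at most $R$. Put $u_\xi=u+\sum_i\xi_i\zeta_i$ and $F_0(x,\xi)=\Phi(x,u_\xi)$ on $\mathcal D=\{|x|\le R,\ |\xi|\le1\}$. There are a random map $F_\epsilon\in C^1(\mathcal D)$ and an event $G_\epsilon$ with
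\[
\Prob(G_\epsilon^c)+\E\|F_\epsilon-F_0\|_{C^1(\mathcal D)}\le C_R\sqrt\epsilon
\]
such that, for each $(x,\xi)\in\mathcal D$, we have $\Phi_\epsilon(x,u_\xi)=F_\epsilon(x,\xi)$ a.s.\ on $G_\epsilon$. Moreover, $\|F_0\|_{C^2(\mathcal D)}$ and $|(D_xF_0)^{-1}|$ are at most $C_R$.
\end{lemma}

\begin{IEEEproof}
Cut off the coefficients outside a ball containing the unit neighborhoods of all the trajectories $\Gamma(x,u_\xi)$. Its radius can be chosen to depend only on $R$. Let $z^\epsilon(t;x,\xi)$ solve the modified equation. Its coefficients have three bounded derivatives, with bounds integrable in time. So $z^\epsilon$ has a version of class $C^2$ in $(x,\xi)$ whose derivatives solve the formally differentiated equations \cite[Section 4.6]{Kun}.

The Burkholder inequality and Gronwall's lemma, with the weight $1+|u|+\sum|\zeta_i|$, bound all moments of these derivatives. Subtract the equations for $\epsilon=0$. The forcing terms then either carry a factor $\sqrt\epsilon$ or involve differences of lower order. By induction on the order,
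\[
\E\sup_t|\partial^\beta(z^\epsilon-z^0)(t;x,\xi)|^p\le C_{R,p}\,\epsilon^{p/2},\qquad|\beta|\le2,\quad p\ge2.
\]
Integrate over $\mathcal D$ and use the embedding $W^{2,p}(\mathcal D)\subset C^1(\mathcal D)$ for $p>2n$. This gives $\E\sup_t\|z^\epsilon(t)-z^0(t)\|_{C^1}\le C_R\sqrt\epsilon$. Take $F_\epsilon=z^\epsilon(1)$ and $G_\epsilon=\{\sup_{t,\mathcal D}|z^\epsilon-z^0|<1\}$. On this event the cutoff is never met. The last assertion follows from the variational equations of \eqref{ode}.
\end{IEEEproof}

\subsection{Randomizing the initial state}

Fix a smooth probability density $k$ with compact support in the unit ball $B_1$. Let $Z$ have density $k$ and be independent of everything else. For every $C^1$ map $S:\bar B_1\to\R^n$,
\begin{equation}\label{change}
\|\law(S(Z))-\law(Z)\|_\TV\le C\|S-\mathrm{id}\|_{C^1}.
\end{equation}
Indeed, we may assume $\|S-\mathrm{id}\|_{C^1}\le1/2$, so that $S$ is injective. By a change of variables, the left side is then at most $2\int_{B_1}|k-(k\circ S)\det DS|\,dz$, and \eqref{change} follows.

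Let $|x|\le R$, $\|u\|\le R$, $y\in\R^n$, $0<\delta\le1$ and $M=D_x\Phi(x,u)$. Use Lemma \ref{flow} with radius $R+1$ and $\zeta_i=0$, and set
\[
S(z)=\delta^{-1}M^{-1}\big(F_\epsilon(x+\delta z,0)-y\big).
\]
By Taylor's formula, $\|S-\mathrm{id}\|_{C^1}\le C_R\big[\delta+\delta^{-1}(\|F_\epsilon-F_0\|_{C^1}+|\Phi(x,u)-y|)\big]$. Applying \eqref{change} conditionally on $w$, we get, for $0\le\epsilon\le1$,
\begin{equation}\label{local}
\big\|\law(\Phi_\epsilon(x+\delta Z,u))-\law(y+\delta MZ)\big\|_\TV\le C_R\left(\delta+\frac{\sqrt\epsilon+|\Phi(x,u)-y|}{\delta}\right).
\end{equation}
We shall average this over an optimal plan. The matrix $M$ then depends on the endpoint in a way which is merely measurable, and the next lemma shows that this is enough.

\begin{lemma}\label{rough}
Let $Y$ have a density and let $M$ be a random invertible matrix, with arbitrary joint law. Then $\|\law(Y+\delta MZ)-\law(Y)\|_\TV\to0$ as $\delta\to0$.
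\end{lemma}

\begin{IEEEproof}
Suppose first that $M$ takes countably many values $M_j$, and let $f_j$ be the density of $\Prob(Y\in\cdot\,,M=M_j)$. The density of $Y+\delta MZ$ is $\sum_jf_j*\law(\delta M_jZ)$. It tends to $\sum_jf_j$ in $L^1$, because each term converges and $\sum_j\|f_j\|_{L^1}=1$.

In general, fix $\eta>0$. By \eqref{change}, the map $N\mapsto\law(NZ)$ is continuous in total variation on the invertible matrices. So there is a countably valued function $\tilde M$ of $M$ such that, given $M$, the laws of $MZ$ and $\tilde MZ$ are within $\eta$. Total variation is invariant under translations and dilations. Hence $\law(Y+\delta MZ)$ and $\law(Y+\delta\tilde MZ)$ are within $\eta$ for every $\delta$.
\end{IEEEproof}

\begin{proposition}\label{approx}
If $J_0<\infty$, there are controlled solutions $(\hat x^\epsilon,\hat u^\epsilon)$ with
\[
\tfrac12\E\|\hat u^\epsilon\|^2=J_0,\qquad\lim_{\epsilon\to0}\|\law(\hat x^\epsilon(1))-\nu\|_\TV=0.
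\]
\end{proposition}

\begin{IEEEproof}
Draw $\gamma$ from a minimizer of \eqref{particle}, independently of $w$ and $Z$. Put $X=\gamma(0)$, $U=u_\gamma$, $Y=\Phi(X,U)\sim\nu$, $M=D_x\Phi(X,U)$ and $\delta=\epsilon^{1/4}$. Run \eqref{sde} from $X+\delta Z$ with the control $U$, which we take to be known at time $0$. Apply \eqref{local} conditionally on $(X,U)$, with $y=Y$. By dominated convergence, the total variation distance between the final law and $\law(Y+\delta MZ)$ tends to zero. By Lemma \ref{rough}, the final law tends to $\nu$ in total variation.

It remains to restore the initial law. Using further randomness independent of $w$, choose $X^\epsilon\sim\mu$ with $2\Prob(X^\epsilon\ne X+\delta Z)=\|\law(X+\delta Z)-\mu\|_\TV$. This tends to zero because $\mu$ has a density. Starting from $X^\epsilon$ changes the final law by at most the same amount.
\end{IEEEproof}

Together with Proposition \ref{lower}, this shows that for our priors and marginals the perturbed targets $\nu_\epsilon$ of \cite{Leo} can be chosen to converge in total variation. No controllability has been used.

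\section{Regular controls}\label{regular}

A control $u$ is {\em regular} at $x$ if $D_u\Phi(x,u):L^2\to\R^n$ is onto. Equivalently, the linearization of \eqref{ode} along $\Gamma(x,u)$ has a nonsingular controllability Gramian. Let
\[
\cR=\{(x,\Phi(x,u)):\ u\text{ is regular at }x\}.
\]
The next lemma is a crude form of the lower bound of Ben Arous and L\'eandre \cite{BL}. We prove it by the usual submersion argument, since our assumptions differ from theirs.

\begin{lemma}\label{minor}
Each point of $\cR$ has an open neighborhood $V_0\times V_1\subset\cR$ and a constant $C$ with the following properties. There are controls $u^{xy}$, continuous in $(x,y)\in V_0\times V_1$, with $\Phi(x,u^{xy})=y$ and $\|u^{xy}\|\le C$. For all small $\epsilon$,
\begin{equation}\label{minoreq}
p_\epsilon(x,dy)\ge e^{-C/\epsilon}\,\one_{V_1}(y)\,dy\qquad\text{for all }x\in V_0.
\end{equation}
\end{lemma}

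\begin{IEEEproof}
Let $u$ be regular at $x_0$ and $y_0=\Phi(x_0,u)$. Choose the $\zeta_i$ in Lemma \ref{flow} so that $D_\xi F_0(x_0,0)=I$. Then choose $r\in(0,1)$ and a small ball $V_0$ around $x_0$ such that $|D_\xi F_0-I|\le1/4$ on $V_0\times\bar B_r$ and $|F_0(x,0)-y_0|\le r/8$ on $V_0$. Let $\ell_\xi$ be the variable \eqref{ell} for the control $u_\xi$. Its stochastic integral is affine in $\xi$. So, for small $\epsilon$, there is an event $G\subset G_\epsilon$ of probability at least $1/2$ on which
\[
|D_\xi F_\epsilon-I|\le\tfrac12,\qquad|F_\epsilon(x,0)-y_0|\le\tfrac r4,\qquad\ell_\xi\le C\qquad\text{for all }(x,\xi)\in V_0\times\bar B_r.
\]
On $G$ the map $F_\epsilon(x,\cdot)$ is injective and $\frac32$-Lipschitz on $\bar B_r$. By the contraction principle, its image contains the open ball $V_1$ of radius $r/4$ around $y_0$. For a Borel set $E\subset V_1$, apply \eqref{girsanov} to each $u_\xi$ and average over $\xi\in B_r$:
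\[
p_\epsilon(x,E)\ge\frac{e^{-C/\epsilon}}{|B_r|}\,\E\big[\,|\{\xi\in B_r:F_\epsilon(x,\xi)\in E\}|\,;G\big]\ge\frac{e^{-C/\epsilon}}{2|B_r|}\left(\frac23\right)^n|E|.
\]
Enlarging $C$ gives \eqref{minoreq}. The same inversion applied to $F_0$ gives a continuous solution $\xi(x,y)$ of $F_0(x,\xi)=y$. The control $u^{xy}=u_{\xi(x,y)}$ is regular because $D_\xi F_0$ is invertible.
\end{IEEEproof}

\begin{remark}\label{horm}
Let $v,\sigma$ be smooth and independent of time. They satisfy {\em H\"ormander's condition} if the columns of $\sigma$, together with their iterated brackets with each other and with $v$, span $\R^n$ at every point. Then, for every $y$ and every small $\tau>0$, some trajectory of duration $\tau$ with controllable linearization ends at $y$ \cite{SJ,Cor}. The starting points of such trajectories form an open set, as in Lemma \ref{minor}. Suppose also that \eqref{ode} is {\em approximately controllable} in some time $T<1$, that is, the set reachable in time $T$ from any point is dense. Then this open set can be reached from any $x$ in time $1-\tau\ge T$, and the concatenated control is regular. Thus $\cR=\R^n\times\R^n$. This includes the driftless bracket-generating systems.
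\end{remark}

\section{The zero noise limit}\label{limit}

If $J_0=\infty$, then $J_\epsilon\to\infty$ by Proposition \ref{lower}. The following theorem deals with the finite case.

\begin{theorem}\label{main}
Let $\mu$ and $\nu$ be absolutely continuous, and suppose that $\pi(\cR)=1$ for some coupling $\pi$ of $\mu$ and $\nu$. The following are equivalent:
\begin{itemize}
\item[i)] $J_0<\infty$ and $J_\epsilon\to J_0$ as $\epsilon\to0$.
\item[ii)] For small $\epsilon$ there are controlled solutions $(x^\epsilon,u^\epsilon)$ steering $\mu$ to $\nu$ such that
\[
\tau(L):=\limsup_{\epsilon\to0}\E\big(\tfrac12\|u^\epsilon\|^2-L\big)^+\longrightarrow0\qquad\text{as }L\to\infty.
\]
\end{itemize}
When they hold, every sequence of bridges $Q^{\epsilon_j}$ with $\epsilon_j\to0$ has a weakly convergent subsequence. Every limit $Q$ minimizes \eqref{particle}, its paths satisfy $\dot x=v+\sigma u^Q$, and $(Q_t,u^Q)$ solves the OMT problem with prior \eqref{fluid}. If \eqref{particle} has a unique minimizer, the whole family $Q^\epsilon$ converges to it.
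\end{theorem}

The controls in ii) may be far from optimal. For instance, any family steering $\mu$ to $\nu$ with $\E\|u^\epsilon\|^p$ bounded for some $p>2$ will do.

\begin{IEEEproof}
Assume i). The assertions about the bridges follow from \eqref{follmer} and Propositions \ref{lower} and \ref{equiv}. We claim that the controls given by \eqref{follmer} for the bridges satisfy ii). Otherwise, $\E(\frac12\|u^{\epsilon_j}\|^2-L_j)^+\ge\eta>0$ for some $\epsilon_j\to0$ and $L_j\to\infty$. Let $Q$ be a limit point of $Q^{\epsilon_j}$. Proposition \ref{lower} gives $\E_Q[\cA\wedge L]\le J_0-\eta$ for every finite $L$. Hence $\E_Q\cA\le J_0-\eta$, which is impossible.

Assume now ii). Then $J_\epsilon$ is bounded for small $\epsilon$, and $J_0\le\liminf J_\epsilon<\infty$. We have to show that $\limsup J_\epsilon\le J_0$. Choose $(\varphi,\psi)$, depending on $\epsilon$, admissible in \eqref{dual} and with
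\begin{equation}\label{near}
\int\psi\,d\nu-\int\varphi\,d\mu\ge J_\epsilon-\epsilon.
\end{equation}
The function $D(s)=\nu(\psi>s)-\mu(\varphi>s)$ has compact support, and its integral is the left side of \eqref{near}. In particular $\int D\,ds\ge-1$. On the other hand,
\[
D(s)\le\Prob\big(\varphi(x^\epsilon(0))\le s<\psi(x^\epsilon(1))\big),
\]
so $\int D^+ds\le\E h^+$, which is bounded by \eqref{key}. Therefore, for small $\epsilon$,
\begin{equation}\label{Dminus}
\int_\R D^-(s)\,ds\le C_0.
\end{equation}

{\em Step 1: Decomposition of the marginals.} Partition $\cR$ into countably many Borel sets $E_l$, each contained in a neighborhood given by Lemma \ref{minor} and such that $\rho_1(y)$ is bounded on $E_l$. Keep those with $q_l=\pi(E_l)>0$, and let $\mu_l,\nu_l$ be the marginals of $\pi(\,\cdot\mid E_l)$. Then $\mu=\sum q_l\mu_l$ and $\nu=\sum q_l\nu_l$. Moreover $\mu_l\le\mu/q_l$, and $\nu_l$ has a bounded density. By \eqref{minoreq}, there are constants $C_l,\epsilon_l>0$ such that
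\[
\mu_l\otimes\nu_l\le e^{C_l/\epsilon}P^\epsilon_{01}\qquad\text{for }\epsilon\le\epsilon_l.
\]
Put $t_l=-\epsilon\ln\int e^{-\varphi/\epsilon}d\mu_l$. The constraint in \eqref{dual} gives $\int e^{\psi/\epsilon}d\nu_l\le e^{(t_l+C_l)/\epsilon}$. By Markov's inequality,
\begin{equation}\label{markov}
\mu_l(\varphi\le t_l-1)\le e^{-1/\epsilon},\qquad\nu_l(\psi>t_l+C_l+1)\le e^{-1/\epsilon}.
\end{equation}
Let $I_l=[t_l-1,t_l+C_l+1]$. Its position depends on $\epsilon$, but its length does not.

{\em Step 2: Concentration of $\varphi$.} We claim that, for every $l$,
\begin{equation}\label{tight}
\lim_{L\to\infty}\limsup_{\epsilon\to0}\mu_l(|\varphi-t_l|>L)=0.
\end{equation}
The lower tail is controlled by \eqref{markov}. For the upper tail, write $D=\sum_jq_jD_j$, where
\[
D_j(s)=\nu_j(\psi>s)-\mu_j(\varphi>s)=\mu_j(\varphi\le s)-\nu_j(\psi\le s).
\]
By \eqref{markov}, $D_j(s)\le e^{-1/\epsilon}$ to the left of $I_j$, and $D_j(s)\le e^{-1/\epsilon}-\mu_j(\varphi>s)$ to the right of $I_j$. Fix $N\ge l$, let $\epsilon\le\min_{j\le N}\epsilon_j$, and put $r_N=\sum_{j>N}q_j$. Every $s\in[t_l,t_l+L]\setminus\bigcup_{j\le N}I_j$ lies to the right of $I_l$. Using $D_j\le1$ for $j>N$, we obtain for such $s$
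\[
D(s)\le r_N+e^{-1/\epsilon}-q_l\,\mu_l(\varphi>t_l+L).
\]
These $s$ form a set of measure at least $L-\sum_{j\le N}(C_j+2)$. For large $L$, averaging over this set and using \eqref{Dminus} gives
\[
q_l\,\mu_l(\varphi>t_l+L)\le r_N+e^{-1/\epsilon}+\frac{C_0}{L-\sum_{j\le N}(C_j+2)}.
\]
Let $\epsilon\to0$, then $L\to\infty$, then $N\to\infty$. This proves \eqref{tight}.

{\em Step 3: Truncation.} Truncating the potentials is a standard device in transport duality \cite{BS}. Here we truncate around several levels at once. Fix $\eta>0$ and $L_0>0$. By \eqref{tight}, there are $N$ and $L$, independent of $\epsilon$, such that the set $\Sigma=\{t_1,\dots,t_N\}$ satisfies
\[
\mu\big(\dist(\varphi,\Sigma)>L\big)\le\eta\qquad\text{for all small }\epsilon.
\]
Let $\chi(s)$ be the Lebesgue measure of $\{r\le s:\dist(r,\Sigma)\le L+L_0\}$. Then $\chi$ is nondecreasing and $1$-Lipschitz, and $0\le\chi\le2N(L+L_0)$. For all real $a,b$,
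\begin{align}
\chi(b)-\chi(a)&\le(b-a)^+,\label{chi1}\\
b-a&\le\chi(b)-\chi(a)+(b-a-L_0)^++L_0\one_{\{\dist(a,\Sigma)>L\}}.\label{chi2}
\end{align}
Inequality \eqref{chi2} is clear if $b\le a$ or $\dist(a,\Sigma)>L$. In the remaining case it holds because $\chi$ has slope one on $[a,a+L_0]$.

Put $\Delta=\int\chi(\psi)\,d\nu-\int\chi(\varphi)\,d\mu$. Take expectations in \eqref{chi2} with $a=\varphi(x^\epsilon(0))$ and $b=\psi(x^\epsilon(1))$. By \eqref{near} and \eqref{key},
\[
J_\epsilon\le\Delta+\tau(L_0)+L_0\eta+o(1).
\]
Next take expectations in \eqref{chi1} along the solutions of Proposition \ref{approx}. By \eqref{key},
\[
\Delta\le J_0+\epsilon+\sqrt{2\epsilon J_0}+2N(L+L_0)\,\|\law(\hat x^\epsilon(1))-\nu\|_\TV=J_0+o(1).
\]
Thus $\limsup J_\epsilon\le J_0+\tau(L_0)+L_0\eta$. Let $\eta\to0$ and then $L_0\to\infty$.
\end{IEEEproof}

We now give conditions that can be checked on the data.

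\begin{corollary}\label{cases}
Suppose that $\int\rho_1\ln^+\rho_1\,dy<\infty$. Then $J_\epsilon\to J_0<\infty$, and all the conclusions of Theorem \ref{main} hold, in each of the following cases:
\begin{itemize}
\item[a)] The marginals have compact support, and some coupling has its support in $\cR$.
\item[b)] $\cR=\R^n\times\R^n$, and $p_\epsilon(x,dy)\ge e^{-(\alpha(x)+\beta(y))/\epsilon}dy$ for small $\epsilon$, with nonnegative $\alpha\in L^1(\mu)$ and $\beta\in L^1(\nu)$.
\item[c)] The marginals have finite second moments, and $v=A(t)x+B(t)f(x,t)$, $v_1=0$, $\sigma=B(t)$. Here $A,B$ are bounded, $(A,B)$ is controllable on $[0,1]$, and $f$ has the regularity required of $v$, with $|f(x,t)|\le C(1+|x|)$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
In case a), cover the support of the coupling by finitely many neighborhoods from Lemma \ref{minor}, and split the coupling into finitely many pieces, each carried by one of them. Replace each piece by the product of its marginals, normalized to have the same mass. The result is a coupling $\pi'\le C\mu\otimes\nu$ carried by those neighborhoods. In case b), take $\pi'=\mu\otimes\nu$. In both cases
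\[
\frac{d\pi'}{dP^\epsilon_{01}}(x,y)\le e^{(\alpha(x)+\beta(y))/\epsilon}\rho_1(y),
\]
with constant $\alpha,\beta$ in case a). Multiply $P^\epsilon$ by this density, evaluated at the endpoints. The resulting law has marginals $\mu,\nu$ and finite entropy. By \eqref{follmer}, it is the law of a controlled solution with
\[
\ell\le\alpha(x(0))+\beta(x(1))+\ln^+\rho_1(x(1)).
\]
The right side is integrable and its law does not depend on $\epsilon$. Together with \eqref{ell}, this gives ii).

In case c), the substitution $u\mapsto u-f$ shows that any two points can be joined. Every linearization $(A+BD_xf,B)$ is obtained from $(A,B)$ by feedback, so it is controllable. Hence $\cR=\R^n\times\R^n$. For $f=0$ the kernel is Gaussian and b) holds with quadratic $\alpha,\beta$. Let $(x^\epsilon,u^\epsilon)$ satisfy ii) for this linear system. Then $(x^\epsilon,u^\epsilon-f(x^\epsilon,\cdot))$ steers $\mu$ to $\nu$ for the nonlinear one. By Gronwall's lemma,
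\[
\|f(x^\epsilon,\cdot)\|\le C\Big(1+|x^\epsilon(0)|+\|u^\epsilon\|+\sup_t\Big|\int_0^tB\,dw\Big|\Big),
\]
so ii) is preserved.
\end{IEEEproof}

By Remark \ref{horm}, case a) covers all compactly supported marginals of finite entropy whenever the prior satisfies H\"ormander's condition and is approximately controllable. Cases a) and b) contain the two settings of \cite{AEG}. Case c) covers the underdamped Langevin equation with a force of linear growth. With $f=0$, $B=I$ and Gaussian marginals, it shows that the limiting process computed in \cite{CGP} solves OMT with prior, which is the theorem of that paper.

For hypoelliptic priors, the hypothesis on the coupling can be removed.

\begin{corollary}
Let the prior be the Stratonovich equation $dx=v(x)dt+\sqrt\epsilon\,\sigma(x)\circ dw$, where $v,\sigma$ are smooth, bounded with all their derivatives, and satisfy H\"ormander's condition. Then the conclusion of Theorem \ref{main} holds for all absolutely continuous $\mu$ and $\nu$.
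\end{corollary}

\begin{IEEEproof}
Under these assumptions $p_\epsilon$ has a smooth density, which is positive at $(x,y)$ if and only if $(x,y)\in\cR$ \cite{BL,AKS}. Hence $P^\epsilon_{01}(\cR)=1$. Each of i) and ii) implies $J_\epsilon<\infty$ for some $\epsilon$. The joint law of the endpoints of that bridge is a coupling with $\pi(\cR)=1$.
\end{IEEEproof}

\begin{remark}
Condition ii) does not follow from $J_0<\infty$. For a Brownian prior and compactly supported marginals with $\int\rho_1\ln\rho_1=\infty$, one has $J_\epsilon=\infty$. The absolute continuity of $\mu$ is essential to the proof of Proposition \ref{approx}, and we do not know whether Theorem \ref{main} holds without it.
\end{remark}

\section{A rate of convergence}\label{ratesec}

Lemma \ref{rough} gives no rate, because $M$ may oscillate at any given scale $\delta$. We get around this by choosing the scale at random. The estimate we need is an $L^2$ bound for a singular integral with variable kernel, which we prove by separating variables in the manner of Calder\'on and Zygmund \cite{CZ}.

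\begin{lemma}\label{scales}
Let $Y$ have a compactly supported density $\rho\in L^2(\R^n)$. Let $G$ be an event on which the random matrix $M$ lies in a compact set $\mathcal K$ of invertible matrices. Let $\ln\delta$ be uniform on $[\ln r_1,\ln r_2]$, where $0<r_1<r_2\le1$, and let $\delta$, $Z$ and $(Y,M,\one_G)$ be independent. Then
\[
\big\|\Prob(Y+\delta MZ\in\cdot\,,G)-\Prob(Y+\delta Z\in\cdot\,,G)\big\|_\TV\le\frac{C\|\rho\|_{L^2}}{\ln(r_2/r_1)},
\]
where $C$ depends only on $k$, $\mathcal K$ and the support of $\rho$.
\end{lemma}

\begin{IEEEproof}
Write $\hat k(\xi)=\E e^{i\xi\cdot Z}$ and, with prime denoting transposition,
\[
a(M,\xi)=\int_{r_1}^{r_2}\big[\hat k(rM'\xi)-\hat k(r\xi)\big]\frac{dr}r.
\]
The function $\hat k$ is in the Schwartz class. For $M$ in a compact set of invertible matrices, the bracket and each of its $M$-derivatives are therefore bounded by $C\min(r|\xi|,(r|\xi|)^{-1})$. So $a$ and each of its $M$-derivatives are bounded uniformly in $\xi,r_1,r_2$. Multiply $a$ by a smooth cutoff in $M$, equal to one on $\mathcal K$ and compactly supported in the invertible matrices. Fourier inversion in $M$ gives, for $M\in\mathcal K$,
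\[
a(M,\xi)=\int_{\R^{n\times n}}e^{i\langle\Theta,M\rangle}b(\Theta,\xi)\,d\Theta,\qquad|b(\Theta,\xi)|\le C(1+|\Theta|)^{-n^2-1}.
\]
Put $f_\Theta(y)=\rho(y)\,\E[\one_Ge^{i\langle\Theta,M\rangle}\mid Y=y]$, so that $|f_\Theta|\le\rho$. The Fourier transform of the difference of the two measures is
\[
\frac{\E[\one_Ge^{i\xi\cdot Y}a(M,\xi)]}{\ln(r_2/r_1)}=\frac1{\ln(r_2/r_1)}\int b(\Theta,\xi)\hat f_\Theta(\xi)\,d\Theta.
\]
By Minkowski's inequality and Plancherel's theorem, the difference has a density with $L^2$ norm at most $C\|\rho\|_{L^2}/\ln(r_2/r_1)$. It is supported in a fixed compact set, so the same bound holds in $L^1$.
\end{IEEEproof}

Let $\omega(r)=\sup_{|z|\le r}\sum_{i=0,1}\|\rho_i(\cdot+z)-\rho_i\|_{L^1}$.

\begin{theorem}\label{rate}
Suppose that $\mu,\nu$ have compact supports $K_0,K_1$ with $K_0\times K_1\subset\cR$, and that $\rho_1\in L^2(\R^n)$. Then, for small $\epsilon$,
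\[
|J_\epsilon-J_0|\le C\kappa_\epsilon,\qquad\kappa_\epsilon=\frac1{\ln(1/\epsilon)}+\omega(\epsilon^{1/8}).
\]
In particular, the error is $O(1/\ln(1/\epsilon))$ if the densities have bounded variation.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{minor} and compactness, there is a constant $\Lambda$ with two properties. First, $p_\epsilon(x,dy)\ge e^{-\Lambda/\epsilon}dy$ on $K_0\times K_1$ for small $\epsilon$. Second, the pairs in $K_0\times K_1$ are joined by a Borel family of controls $u^{xy}$ with $\frac12\|u^{xy}\|^2\le\Lambda$. Let $\ln\delta$ be uniform on $[\ln\epsilon^{1/4},\ln\epsilon^{1/8}]$ and independent of everything else.

We begin with the upper bound. Repeat the proof of Proposition \ref{approx} with this $\delta$. We have $\frac12\|U\|^2\le\Lambda$ a.s., since otherwise switching to $u^{XY}$ would lower the cost. So \eqref{local} holds with a uniform constant and Lemma \ref{scales} applies. The laws of $X+\delta Z$ and $Y+\delta Z$ are within $\omega(\epsilon^{1/8})$ of $\mu$ and $\nu$. We conclude that
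\begin{equation}\label{tvrate}
\|\law(\hat x^\epsilon(1))-\nu\|_\TV\le C\kappa_\epsilon.
\end{equation}
Let $(\varphi,\psi)$ be admissible in \eqref{dual}. Adding the same constant to both, we may assume that $\int e^{-\varphi/\epsilon}d\mu=1$. Then $\int_{K_1}e^{(\psi-\Lambda)/\epsilon}dy\le1$. Since $s^+\le e^s$ and $(s^+)^2\le2e^s$,
\[
\int\varphi^-d\mu\le\epsilon,\qquad\int(\psi-\Lambda)^+d\nu\le\sqrt2\,\epsilon\,\|\rho_1\|_{L^2}.
\]
The function $\chi(s)=s^+\wedge\Lambda$ satisfies \eqref{chi1}. Hence, by \eqref{key} and \eqref{tvrate},
\[
\int\psi\,d\nu-\int\varphi\,d\mu\le\int\chi(\psi)\,d\nu-\int\chi(\varphi)\,d\mu+C\epsilon\le J_0+C\kappa_\epsilon.
\]
Taking the supremum gives $J_\epsilon\le J_0+C\kappa_\epsilon$.

For the lower bound, realize the bridge as a controlled solution $(x,U)$ with $\frac12\E\|U\|^2=J_\epsilon$. Put $X=x(0)$, $Y=x(1)$, $M=D_x\Phi(X,U)$ and $G=\{\frac12\|U\|^2\le\Lambda\}$. Consider the measure $W=\Prob(\Gamma(X+\delta Z,U)\in\cdot\,,G)$ on $\Omega$. It has mass $\Prob(G)$, and
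\[
\int\cA\,dW\le J_\epsilon-\Lambda\,\Prob(G^c).
\]
Its initial marginal $W_0$ is dominated by $\law(X+\delta Z)$. Apply \eqref{local} with zero noise and $y=Y$, conditionally on $(X,U,Y,\delta)$. By \eqref{compare}, $W_1$ is within $C\epsilon^{1/8}$ of $\Prob(Y+\delta MZ\in\cdot\,,G)$. By Lemma \ref{scales}, it is then within $C\kappa_\epsilon$ of a measure dominated by $\law(Y+\delta Z)$. Consequently $(W_0-\mu)^+$ and $(W_1-\nu)^+$ have mass at most $C\kappa_\epsilon$.

Multiply $W$ by
\[
\frac{d(W_0\wedge\mu)}{dW_0}(\gamma(0))\;\frac{d(W_1\wedge\nu)}{dW_1}(\gamma(1)).
\]
This does not increase the action. The new measure has marginals dominated by $\mu$ and $\nu$, and mass at least $\Prob(G)-C\kappa_\epsilon$. Couple the remainders of $\mu$ and $\nu$ in any way and transport them with the controls $u^{xy}$. This costs at most $\Lambda(\Prob(G^c)+C\kappa_\epsilon)$. The sum is admissible in \eqref{particle}, so $J_0\le J_\epsilon+C\kappa_\epsilon$.
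\end{IEEEproof}

We do not claim that this rate is sharp. For regular costs, much faster rates are known \cite{CPT}.

\section{Example: A discontinuous cost}\label{ex1}

Consider the prior
\[
dx_1=\sqrt\epsilon\,dw,\qquad dx_2=x_1\,dt,\qquad dx_3=x_1^3\,dt.
\]
A variation $\zeta$ of the path $x_1$ with $\zeta(0)=0$ changes the endpoint, to first order, by $(\zeta(1),\int\zeta,3\int x_1^2\zeta)$. So a control is regular exactly when $x_1$ is not constant.

Any two points are joined by such a control. Indeed, take a smooth path $x_1$ with the required endpoints and integral which is not constant on $[0,\frac12]$. Add $\lambda\zeta$, where $\zeta\in C_c^\infty(\frac12,1)$, $\int\zeta=0$ and $\int\zeta^3\ne0$. Then $\int(x_1+\lambda\zeta)^3$ is a cubic polynomial in $\lambda$ and takes every value. Hence $\cR=\R^3\times\R^3$, and Corollary \ref{cases} applies to all compactly supported marginals of finite entropy.

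Let $T(z)=(z_1,z_2+z_1,z_3+z_1^3)$ be the uncontrolled flow at time $1$. Take $\mu$ uniform on $[1,2]^3$ and $\nu=T\sharp\mu$. Then $J_0=0$, and the optimal plan is carried by the graph of $T$. Consider a trajectory from $z\in[1,2]^3$ to $T(z)-(0,0,s)$, with $s\ge0$. It satisfies
\[
\int_0^1(x_1-z_1)^2(x_1+2z_1)\,dt=\int_0^1(x_1^3-3z_1^2x_1+2z_1^3)\,dt=-s.
\]
Unless $x_1$ is constant, it must go from $z_1$ to below $-2z_1$ and back, at a cost of at least $\frac12(6z_1)^2\ge18$. Thus
\[
c(z,T(z))=0,\qquad c\big(z,T(z)-(0,0,s)\big)\ge18\quad\text{for all }s>0.
\]
The cost is discontinuous at every point of the support of the optimal plan, and every regular control from $z$ to $T(z)$ costs at least $18$. Nevertheless $J_\epsilon\to0$, and the bridges converge to the uncontrolled flow.

\section{Example: A shortcut closed to the noise}\label{ex2}

We finally show that the hypothesis $\pi(\cR)=1$ cannot be dropped from Theorem \ref{main}. In polar coordinates on $\R^2$, let
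\[
O=\{9<r<11,\ 0.1<\vartheta<2\pi-0.1\},\qquad F=\bar O\cup\{r=10\}.
\]
Thus $O$ is a ring with a gap, and an arc of $F$ crosses the gap. Let $g\ge0$ be smooth, bounded with its derivatives, and vanish exactly on $F$. On $\R^2\times\R$ take the prior
\[
dy=\sqrt\epsilon\,dw,\qquad dz=g(y)\,dt.
\]
Let $\mu',\nu'$ be uniform on the discs of radius $\frac12$ centered at $r=10$, $\vartheta=\pm0.3$. Put $\mu=\mu'\otimes\lambda$ and $\nu=\nu'\otimes\lambda$, where $\lambda$ is uniform on $[0,1]$. Any point of the first disc is joined to any point of the second by a curve in $F$ of length at most $7$, which crosses the gap. Hence $J_0\le49/2$.

Condition ii) holds. Indeed, let $p_\epsilon^O$ be the time-one transition density of $y$ killed on leaving $O$. The Cameron--Martin formula for the Brownian bridge, applied along curves going around the ring, gives $p_\epsilon^O\ge e^{-C/\epsilon}$ between the two discs. Consider the law whose density with respect to $P^\epsilon$ is
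\[
\one_{\{y(t)\in O\text{ for all }t\}}\ \frac{(d\nu'/dy)(y(1))}{p^O_\epsilon(y(0),y(1))}.
\]
It has marginals $\mu$ and $\nu$, and $\ell\le C$ in \eqref{follmer}. By \eqref{ell}, this gives ii). In particular, the bridges exist and $J_\epsilon$ is bounded.

Under a bridge, $z(0)$ and $z(1)$ have the same mean. So $\int_0^1g(y)\,dt=0$, and $y$ stays in $F$. A Brownian path cannot remain on a circle during an interval of time, so $y$ stays in $\bar O$. The same is then true under every weak limit of the bridges. A curve in $\bar O$ joining the two discs turns through an angle greater than $5$ and has length at least $45$. By Proposition \ref{lower},
\[
\liminf_{\epsilon\to0}J_\epsilon\ge\frac{45^2}2>\frac{49}2\ge J_0,
\]
and no limit point of the bridges minimizes \eqref{particle}.

\end{document}
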